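\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Vor}{\mathrm{Vor}}

\title{Space-optimal oracles for hierarchical diameter $k$-clustering and $k$-center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many bits one must store about $n$ points from $\{1,\dots,\Delta\}^d$ in order to name, given one of the points and a number $k$, its cluster in a pointwise $\alpha$-approximate hierarchical clustering. For every $\alpha\ge 9$, and whenever $\Delta\ge 2n$ and $\log(d\Delta)\le n$, the answer is
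\[
\Theta\Big(n+\frac{n\cdot\min\{d,\log n\}}{\alpha^2}\Big).
\]
In particular, the number of bits per point does not depend on the spread. When $d$ is a constant, we also give an explicit $9$-approximate data structure with $O(n+\log^2\Delta)$ bits and query time $O(\log\Delta)$.
\end{abstract}

\section{Introduction}

The diameter $k$-clustering problem asks for a partition of a point set into $k$ clusters whose largest diameter is as small as possible. The $k$-center problem asks the same for the largest radius. When $k$ is not known in advance, one computes a \emph{hierarchical} clustering, which contains a partition for every $k$, each refining the previous one. Dasgupta and Long~\cite{DL05} and Charikar et al.~\cite{CCFM04} showed that a single hierarchy can be an $8$-approximation for all $k$ at once.

Schmidt and Sohler~\cite{SS19} treat such a hierarchy as a data structure. They maintain it for a changing set $P\subseteq\{1,\dots,\Delta\}^d$ and give access to it through one query, {\sc Cluster}$(p,k)$, which identifies the cluster of $p\in P$ in the $k$-clustering. In high dimension they do not store the pointers of the hierarchy, but recover them from the grid cells in which the points lie.

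They do store the points. However, whoever asks {\sc Cluster}$(p,k)$ supplies the coordinates of $p$, and these already say much about its cluster. This suggests a question: \emph{how much do we have to remember about $P$ to answer the query?} We consider a fixed set $P$ of $n$ points and let the answer be any name, provided that two points receive the same name exactly if they share a cluster. We call such a structure an \emph{oracle}.

Storing $P$ takes about $d\log\Delta-\log n$ bits per point. A dendrogram together with a perfect hash function takes $O(\log n)$ bits per point, and we know of no better bound in the literature. Even recording the scale at which each point is merged takes $\log\log\Delta$ bits per point. In Section~\ref{sec:low} we show that in low dimension none of this has to be stored.

\begin{theorem}\label{thm:low}
Let $d$ be a constant. Every set of $n$ points from $\{1,\dots,\Delta\}^d$ has an oracle for a pointwise $9$-approximate hierarchical clustering that uses $O_d(n+\log^2\Delta)$ bits and answers queries in time $O_d(\log\Delta)$.
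\end{theorem}

Our main result gives the optimal size for every dimension and every approximation ratio $\alpha\ge9$. Sections~\ref{sec:high} and~\ref{sec:lower} prove its two halves.

\begin{theorem}\label{thm:main}
Let $\alpha\ge 9$, $\Delta\ge 2n$ and $\log(d\Delta)\le n$. The optimal worst-case size of an oracle for a pointwise $\alpha$-approximate hierarchical clustering of $n$ points from $\{1,\dots,\Delta\}^d$ is
\[
\Theta\big(n+n\min\{d,\log n\}/\alpha^2\big)
\]
bits, where the hidden constants are absolute.
\end{theorem}

So a constant number of bits per point suffices exactly when $\alpha=\Omega(\sqrt{\min\{d,\log n\}})$. The second term is already needed for the single value $k=\lceil n/2\rceil$. Up to a constant factor and $O(n)$ bits, the whole hierarchy is therefore no more expensive in the worst case than one clustering. Theorem~\ref{thm:main} is about space only, and we claim no query time for it.

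\paragraph{Additional related work.}
Goranci et al.~\cite{GHLSS21} maintain $k$-center solutions in doubling metrics, and Arutyunova and R\"oglin~\cite{AR25} determine the best pointwise ratios that hierarchies can achieve in general metrics. Neither paper considers compression. Closest to our question is the work of Indyk and Wagner~\cite{IW18}, who answer approximate nearest neighbor queries from a sketch of $P$. Their sketch is an annotated cluster tree and uses at least $\log n$ bits per point. Zhu et al.~\cite{ZTHH24} study the space needed to evaluate the clustering cost of arbitrary center sets. On the line, returning the sorted position of a given $p\in P$ requires $\Omega(n\log\log\log\Delta)$ bits in general~\cite{AFK23}, so naming its clusters is strictly cheaper.

We borrow several ideas. The nested nets are those of~\cite{CCFM04,SS19}. Tables that return arbitrary values outside their key set are familiar from Bloomier filters~\cite{CKRT04}. Our codebooks are the Poisson functional representation of Li and El Gamal~\cite{LE18}, which we use much as ball carving is used in locality-sensitive hashing~\cite{AI06}. Selecting a codeword by random priorities is a form of random binning~\cite{SW73}, and we remove randomness as Newman does~\cite{N91}. Our use of hypercontractivity follows lower bounds for locality-sensitive hashing~\cite{MNP07} and for extracting common randomness~\cite{BM11}.

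\subsection{Preliminaries}

Distances are Euclidean, $\log$ has base $2$, and $n$ is sufficiently large. The notation $O_d(\cdot)$ hides factors that depend only on $d$. Running times refer to a word RAM with words of $\Theta(d\log\Delta)$ bits.

\subsection{Oracles for Hierarchical Diameter $k$-Clustering}

A hierarchical clustering of $P$ is a sequence of partitions $\mathcal C_1,\dots,\mathcal C_n$ such that $\mathcal C_k$ has exactly $k$ clusters and refines $\mathcal C_{k-1}$. Let $\opt_k$ be the least possible maximum diameter of a partition of $P$ into $k$ clusters. The hierarchy is \emph{pointwise $\alpha$-approximate} if, for every $k$, all clusters of $\mathcal C_k$ have diameter at most $\alpha\cdot\opt_k$.

A \emph{labeling} is a function $F$ on $\{1,\dots,\Delta\}^d\times\{1,\dots,n\}$. It \emph{works for $P$} if the partitions of $P$ by the value of $F(\cdot,k)$ form a pointwise $\alpha$-approximate hierarchical clustering. Nothing is required for points outside $P$. We say that there are \emph{oracles of size $S$} if there is a decoder $\Dec$, depending only on $n,d,\Delta,\alpha$, such that every $n$-point set $P$ has a string $s\in\{0,1\}^S$ for which $\Dec(s,\cdot,\cdot)$ works.

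\paragraph{Relation to $k$-center.}
The radius of a cluster around any of its points lies between half its diameter and its diameter. All our results therefore hold for $k$-center after changing $\alpha$ by a factor of at most $2$.

\section{From Named Partitions to Hierarchical Clusterings}

Both constructions describe one partition per distance scale and interpolate between consecutive scales, as in~\cite{SS19}. We arrange the interpolation so that clusters that do not change need no information.

\begin{definition}
A \emph{chain} is a sequence of partitions $\A_0,\dots,\A_M$ of $P$ in which $\A_0$ consists of singletons, $\A_M=\{P\}$, and $\A_j$ refines $\A_{j+1}$. The clusters of each $\A_j$ carry distinct \emph{names}. We write $n_j=|\A_j|$ and $\delta_j=n_j-n_{j+1}$.

A \emph{ranking} gives each cluster of $\A_j$, $j<M$, a rank in $\{1,\dots,\delta_j,\infty\}$. On $\A_j\setminus\A_{j+1}$ every finite rank occurs exactly once, and every cluster of $\A_{j+1}\setminus\A_j$ contains exactly one cluster of rank $\infty$. The ranks on $\A_j\cap\A_{j+1}$ are arbitrary.
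\end{definition}

\begin{lemma}\label{lem:inter}
Given a ranked chain, there is a hierarchical clustering in which $\mathcal C_k$ refines $\A_{j+1}$ whenever $n_{j+1}\le k<n_j$. A name for the cluster of $p$ in $\mathcal C_k$ can be computed from $k-n_{j+1}$, the names of the clusters of $p$ in $\A_j$ and $\A_{j+1}$, and the rank of the former.
\end{lemma}
\begin{proof}
If the rank is at most $k-n_{j+1}$, return $0$ followed by the name in $\A_j$. Otherwise return $1$ followed by the name in $\A_{j+1}$. For $k=n$, return $p$. A cluster of $\A_j\cap\A_{j+1}$ forms a class of its own whatever its rank. Thus $k=n_{j+1}$ gives $\A_{j+1}$, and each increment of $k$ splits off one cluster of $\A_j$ until $\A_j$ is reached.
\end{proof}

We will spend bits mainly on points that have a neighbor at the current scale. The next lemma says that this is rarely the case.

\begin{lemma}\label{lem:neighbor}
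Let $b\ge2$ and $t\ge1$. Let $P\supseteq S_0\supseteq S_1\supseteq\cdots$, where distinct points of $S_i$ have distance at least $b^i$. Then there are $O(n\log(2t))$ pairs $(i,a)$ such that $a\in S_i$ has another point of $S_i$ within distance $tb^i$.
\end{lemma}
\begin{proof}
Let $s=\lceil\log t\rceil+2$, so that the points of $S_{i+s}$ are more than $2tb^i$ apart. If such a point $a$ lies in $S_{i+s}$, then its neighbor does not, and no two such points of $S_{i+s}$ share a neighbor. Hence level $i$ contributes at most $2|S_i\setminus S_{i+s}|$ pairs. These numbers sum to at most $2sn$.
\end{proof}

\section{An Oracle for Points in Low-Dimensional Space}\label{sec:low}

\paragraph{The chain.}
Let $P_0=P$, and let $P_{j+1}$ be a maximal subset of $P_j$ with pairwise distances at least $3^{j+1}$. Every $a\in P_j$ has a \emph{parent} in $P_{j+1}$ at distance less than $3^{j+1}$, namely itself if $a\in P_{j+1}$. The partition $\A_j$ groups the points by their ancestor in $P_j$. The chain ends after $M=O_d(\log\Delta)$ steps.

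If $n_{j+1}\le k<n_j$, then every $k$-clustering puts two points of $P_j$ together, so $\opt_k\ge3^j$. The clusters of $\A_{j+1}$ have diameter at most $2(3+\dots+3^{j+1})<9\cdot3^j$. Lemma~\ref{lem:inter} therefore yields a pointwise $9$-approximation.

\paragraph{Names.}
Let $c_j(x)=\lfloor 2dx/3^j\rfloor\in\mathbb Z^d$, with rounding in each coordinate. This map is injective on $P_j$, and $c_{j+1}(x)=\lfloor c_j(x)/3\rfloor$. A point $p$ computes its names by
\[
y_0=c_0(p),\qquad y_{j+1}=\lfloor y_j/3\rfloor+f_j(y_j),
\]
where $f_j:\mathbb Z^d\to\{-4d,\dots,4d\}^d$ is a stored correction. Call $a\in P_j$ \emph{crowded} if some other $b\in P_j$ satisfies $\|c_{j+1}(a)-c_{j+1}(b)\|_\infty\le12d$. We prescribe $f_j$ only for crowded points. The other names drift in an uncontrolled way, but not far enough to collide.

\begin{lemma}\label{lem:drift}
Suppose that the clusters of $\A_j$ have distinct names, and that the name $y_j(a)$ of the cluster of each $a\in P_j$ satisfies $\|y_j(a)-c_j(a)\|_\infty\le6d$. Then we can prescribe $f_j$ on the names of the crowded points so that the same holds on level $j+1$, whatever values $f_j$ takes elsewhere.
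\end{lemma}
\begin{proof}
Let $a\in P_j$ have parent $a'$. In the maximum norm, both $\lfloor y_j(a)/3\rfloor$ and $c_{j+1}(a')$ are within $2d$ of $c_{j+1}(a)$. If $a$ is crowded, we can thus choose $f_j(y_j(a))$ so that the new name is $c_{j+1}(a')$. If $a$ is not crowded, then it is its own parent and its own only child, and its new name is within $2d+4d$ of $c_{j+1}(a)$.

So every cluster of $\A_{j+1}$ gets a single name, and the distance bound holds. The prescribed names are distinct because $c_{j+1}$ is injective on $P_{j+1}$. The name of an uncrowded point differs from all others by the triangle inequality.
\end{proof}

\paragraph{Storage and queries.}
A minimal perfect hash function maps $m$ given keys bijectively to $m$ slots. It can be stored in $O(m)$ bits plus $O(1)$ words and evaluated in constant time~\cite{HT01}. On other inputs we let it return an arbitrary slot.

We build the levels in increasing order. Level $j$ stores $n_j$ and such a function for the names of its $m$ crowded points. Each slot holds the correction from Lemma~\ref{lem:drift}, and it is marked if its point is not in $P_{j+1}$. The $i$-th marked slot has rank $i$, and unmarked slots have rank $\infty$. To compute ranks, we store the number of preceding marks at every $\lceil\log(m+1)\rceil$-th slot. If $m=0$, all corrections are $0$ and all ranks are $\infty$.

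\begin{proof}[Proof of Theorem~\ref{thm:low}]
A crowded point of $P_j$ has a neighbor in $P_j$ within distance $21\sqrt d\cdot3^j$. By Lemma~\ref{lem:neighbor} there are $O_d(n)$ slots on all levels together. Each takes $O_d(1)$ bits, and each level takes $O(1)$ further words. A query computes $O_d(\log\Delta)$ names in time $O_d(1)$ each, and one rank in time $O(\log n)=O_d(\log\Delta)$.
\end{proof}

\section{In High Dimension}\label{sec:high}

A correction in Section~\ref{sec:low} costs at least $d$ bits. We now want merging clusters to agree on a name at a cost of $O(\lambda^2)$ bits each, where $\lambda\ge1$ is of order $\max\{1,\sqrt d/\alpha\}$. We derive the new name from a blurred version of each point's own position. This causes three difficulties. All points of a cluster must reach the same name although their positions differ. Unrelated clusters may reach the same name, and separating them by explicit tags would be too expensive. Finally, we cannot afford to tell a cluster on which level it merges.

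\subsection{Steering a Random Labeling}

We construct a random labeling $F$ whose distribution does not depend on $P$. It is determined by countably many independent random variables, which we call \emph{entries}. A \emph{steering strategy} knows $P$ and proceeds in finitely many steps. In each step it selects some entries that have not been drawn, and an event for them of probability $q>0$. It draws them conditioned on this event and \emph{pays} $\ln(1/q)$. Its choices may depend on earlier outcomes. At the end, the remaining entries are drawn freely.

\begin{lemma}\label{lem:steer}
Suppose that every $P$ has a strategy with expected total payment at most $K$ whose outcome almost surely works for $P$. Then there are oracles of size $O(K+\log(dn\log\Delta))$.
\end{lemma}
\begin{proof}
Let $Y$ be the total payment. On the outcomes that satisfy all selected events, the steered distribution has density $e^Y$ with respect to the original one. So the unsteered $F$ works with probability at least $\E_{\rm steered}[e^{-Y}]\ge e^{-K}$. There are at most $\Delta^{dn}$ sets $P$. With positive probability, a list of $\lceil e^K(dn\ln\Delta+1)\rceil$ independent samples of $F$ therefore contains a working labeling for each of them. The decoder is such a list, and the oracle is an index into it.
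\end{proof}

The first entry is a random linear map to $\RR^{O(\log n)}$ that, with probability at least $1/2$, multiplies every distance in $P$ by a factor in $[1,1.05]$~\cite{JL84}. We steer it to do so. If $d\le\log n$, we use the identity instead. From now on the points lie in $\RR^D$ with $D=O(\min\{d,\log n\})$. Their distances lie in $[1,2^{M-1}]$ for a fixed $M=O(\log(d\Delta))$.

\subsection{Gaussian Codebooks}

A \emph{codebook} is a Poisson process of rate $1$ on $\RR^D\times(0,\infty)$. Its points $(z,u)$ are the \emph{codewords}, which we number in some fixed measurable way. For a \emph{resolution} $\sigma$, let $\varphi_x$ be the density of the normal distribution $N(x,\sigma^2I)$. The \emph{score} of $(z,u)$ for $x$ is $u/\varphi_x(z)$. These scores form a Poisson process of rate $1$ on $(0,\infty)$, and the corresponding locations $z$ are independent with density $\varphi_x$. The \emph{best} codeword for $x$ is the one of least score.

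Let $g$ be a standard Gaussian vector. For a finite set $A$ and a point $a$ we define
\[
r(A,a)=\max_{x\in A}\|x-a\|,\quad
w(A,a)=\E\max_{x\in A}|\langle g,x-a\rangle|,\quad
\gamma_\sigma(A,a)=\frac{w(A,a)}{\sigma}+\frac{r(A,a)^2}{2\sigma^2}.
\]
Moving $a$ by a distance $t$ changes $r$ and $w$ by at most $t$.

\begin{lemma}\label{lem:gauss}
Let $\gamma=\gamma_\sigma(A,a)$, and let $\varphi_{\min}$ and $\varphi_{\max}$ be the pointwise minimum and maximum of $\varphi_x$ over $x\in A\cup\{a\}$.
\begin{itemize}
\item[(a)] $L(z)=\max_{x\in A}|\ln(\varphi_x(z)/\varphi_a(z))|$ has mean at most $\gamma$ under $\varphi_a$.
\item[(b)] $\int\varphi_{\min}\ge1-\gamma$ and $\int\varphi_{\max}\le e^\gamma$.
\item[(c)] With probability at least $1-2\gamma$, all points of $A\cup\{a\}$ have the same best codeword.
\item[(d)] Two points at distance $t$ have the same best codeword with probability at most $e^{-t^2/(8\sigma^2)}$.
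\end{itemize}
\end{lemma}
\begin{proof}
For $z=a+\sigma g$ we have $\ln(\varphi_x(z)/\varphi_a(z))=\langle g,x-a\rangle/\sigma-\|x-a\|^2/(2\sigma^2)$. This gives (a), and also $\int\varphi_{\min}\ge\E e^{-L}\ge1-\gamma$. The function $H(g)=\max_x|\langle g,x-a\rangle|/\sigma$ is $(r/\sigma)$-Lipschitz. Gaussian concentration~\cite[Theorem~5.5]{BLM13} gives $\E e^H\le\exp(\E H+r^2/(2\sigma^2))=e^\gamma$, and $\int\varphi_{\max}\le\E e^H$.

For (c), let $V=\int\varphi_{\max}$. A codeword $(z,u)$ is best for all the points if no other codeword $(z',u')$ has $u'\le u\varphi_{\max}(z')/\varphi_{\min}(z)$. At most one codeword has this property. By the Mecke formula, their expected number is
\[
\iint e^{-uV/\varphi_{\min}(z)}\,du\,dz=\frac1V\int\varphi_{\min}\ge1-2\gamma .
\]
For (d), under any coupling of $\varphi_x$ and $\varphi_y$ the two samples agree with probability at most $\int\min\{\varphi_x,\varphi_y\}\le\int\sqrt{\varphi_x\varphi_y}=e^{-t^2/(8\sigma^2)}$.
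\end{proof}

\subsection{Computing the Names}

The first name of a point consists of its coordinates. It is updated in rounds $j=0,\dots,M-1$. Round $j$ has its own codebook, which is used at resolution $\sigma_j=2^j/\lambda$. In this round, a point $x$ with current name $\nu$ does the following.

\begin{enumerate}
\item \emph{Selection.} The \emph{instruction}, an entry indexed by $(j,\nu)$, consists of an integer $h\ge0$, drawn with probability $2^{-h-1}$, and of independent uniform priorities for all codewords. If $h=0$, or if no codeword has score at most $e^h$ for $x$, then $x$ keeps its name and the round ends. Otherwise $x$ selects the codeword $c$ of highest priority among those of score at most $e^h$. Its \emph{provisional name} is $\pi=(j,c)$.

\item \emph{Refinement.} An entry indexed by $\pi$ is an integer $m\ge1$, drawn with probability $1/(m(m+1))$. If $m=1$, then $\pi$ is the new name of $x$. Otherwise $x$ appends a \emph{tag} from $\{1,\dots,m^3\}$ to $\pi$ and repeats this step.

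The tag is found as follows. The pair $(\pi,m)$ has a codebook whose codewords carry independent uniform tags. The \emph{default tag} of $x$ is the tag of its best codeword at resolution $2^jm^{1/5}$. The \emph{override}, an entry indexed by $(\pi,m,\nu)$, is empty with probability $1-1/m$ and is a uniform tag otherwise. The point uses its default tag if the override is empty, and the override if it is not.
\end{enumerate}

Refinement ends almost surely. We regard names created in different rounds as different from each other and from the first names.

\subsection{Steering One Round}

Before round $j$, the names partition $P$ into a set $\A_j$ of clusters. Every cluster contains an \emph{anchor}, which only the strategy knows. Let $N_j$ be the set of anchors, so $N_0=P$, and let $A_a$ be the cluster of $a\in N_j$. We measure its extent by
\[
W_j(a)=w(A_a,a)/2^j+r(A_a,a)^2/4^j .
\]

\subsubsection{Active Anchors}

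Let $N_j'\subseteq N_j$ be a maximal subset with pairwise distances greater than $2^j$. Each $a\in N_j$ gets a parent in $N_j'$ within distance $2^j$. For the approximation guarantee it would suffice to merge every cluster with that of its parent. We additionally thin out dense regions, since they would otherwise cause collisions of names in many rounds.

Call $b\in N_j'$ \emph{dense} if, for some integer $t_b\ge1$, the ball of radius $t_b2^j$ around $b$ contains at least $\exp(32\lambda^2t_b^2)$ points of $N_j'$. Scan these balls by decreasing radius, and keep a ball if it is disjoint from those kept before. For the center $f$ of a kept ball, let the \emph{cell} $Q_f$ consist of the points of $N_j'$ in the ball. Every remaining dense point is within $2t_f2^j$ of some such $f$, and we add it to one such cell. The cells are disjoint and cover the dense points. Moreover, $Q_f$ lies within distance $2t_f2^j$ of $f$, and $|Q_f|\ge\exp(32\lambda^2t_f^2)$.

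A point of $N_j'$ is \emph{active} if it lies in a cell or has a child other than itself. All points of $N_j\setminus N_j'$ are active as well.

Now draw the codebook of the round freely. The \emph{target} of an active $b\in N_j'$ is the codeword of least score for $b$ among those with $\|z-b\|\le2\sigma_j\sqrt D$. By Markov's inequality, this ball has mass at least $3/4$ under $\varphi_b$. So the score of the target is exponential with mean at most $4/3$, and its location is independent of the score and has density at most $\frac43\varphi_b$.

Divide each cell $Q$ into \emph{classes} of points with the same target. A class is \emph{large} if it has at least $\sqrt{|Q|}$ points.

\begin{lemma}\label{lem:dense}
In expectation, at least half of the points of a cell lie in large classes.
\end{lemma}
\begin{proof}
Let $Q=Q_f$, $t=t_f$ and $b\in Q$. The expected score for $f$ of the target of $b$ is at most
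\[
\tfrac{16}9\int\varphi_b^2/\varphi_f=\tfrac{16}9\exp\big(\|b-f\|^2/\sigma_j^2\big)\le2\exp(4\lambda^2t^2).
\]
This score therefore exceeds $|Q|^{1/4}\ge\exp(8\lambda^2t^2)$ with probability at most $2e^{-4}$. The expected number of codewords with score at most $|Q|^{1/4}$ for $f$ is $|Q|^{1/4}$. Hence the classes that are not large contain at most $2e^{-4}|Q|+|Q|^{3/4}\le|Q|/2$ points in expectation.
\end{proof}

We partition the active anchors into \emph{units}, which the strategy will never separate. The children of the points of a large class form one unit, and we pick a point of the class as its \emph{leader}. For every other active $b\in N_j'$, the children of $b$ form a unit with leader $b$. A unit of the first kind lies within $5t_f2^j$ of its leader and has at least $e^{16t_f^2}\ge t_f^{10}$ anchors. Thus
\begin{equation}\label{eq:unit}
\text{every unit $U$ lies within distance $5|U|^{1/10}2^j$ of its leader.}
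\end{equation}

\subsubsection{Selection and Refinement}

\begin{lemma}\label{lem:select}
Let $a$ be active, with parent $b$. For an expected payment of $O(\lambda^2(1+W_j(a)))$, we can make all points of $A_a$ select the target of $b$.
\end{lemma}
\begin{proof}
Let $\gamma=\gamma_{\sigma_j}(A_a,b)=O(\lambda^2(1+W_j(a)))$, and let $L$ be as in Lemma~\ref{lem:gauss} for $(A_a,b)$. If the target has location $z$ and score $s$ for $b$, put $h=\lceil L(z)+\ln(1+s)\rceil\ge1$. Then the target has score at most $e^h$ for every point of $A_a$, and $\E h=O(1+\gamma)$.

Let $Z$ be the number of codewords that have score at most $e^h$ for some point of $A_a$. We steer the instruction of $A_a$ to have this value of $h$ and to give the target the highest priority among these $Z$ codewords. The payment is $(h+1)\ln2+\ln Z$. Given the target, the other codewords form a Poisson process of rate at most $1$. So the conditional mean of $Z$ is at most $1+e^{h+\gamma}$ by Lemma~\ref{lem:gauss}(b). Jensen's inequality completes the proof.
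\end{proof}

The active anchors with the same provisional name now form a \emph{part}, which is a union of units. We merge a part into one cluster once it has enough anchors to pay for its extent in later rounds. Until then we refine it.

\begin{lemma}\label{lem:refine}
For an expected payment of $O(1+W_j(a))$ per active anchor $a$, we can steer the refinement so that the clusters of each unit end with one common name, and so that every final part with $m$ anchors has diameter $O(2^j\sqrt m)$.
\end{lemma}
\begin{proof}
To \emph{finalize} a part, we steer the integer of its provisional name to $1$ and pay $\ln2$. Parts with one anchor are finalized at once.

Consider a part with $m\ge2$ anchors that has not been finalized. We steer its integer to $m$ and pay $O(\ln m)$. Let $\sigma=2^jm^{1/5}$. We draw its codebook and tags conditioned on the event that any two of its leaders at distance more than $\sigma\sqrt{24\ln m}$ have different default tags. By Lemma~\ref{lem:gauss}(d), this event fails with probability at most $\binom m2\cdot2m^{-3}\le1/2$. So we pay at most $\ln2$.

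Let $a$ be an anchor of the part, and let $\ell$ be its leader. If all points of $A_a$ have the default tag of $\ell$, we steer the override of $A_a$ to be empty and pay at most $2/m$. Otherwise we steer it to the default tag of $\ell$ and pay $4\ln m$. The conditioning at most doubles probabilities. By Lemma~\ref{lem:gauss}(c) and~\eqref{eq:unit}, the second case thus has probability at most
\[
4\gamma_\sigma(A_a,\ell)=O\big((1+W_j(a))\,m^{-1/10}\big).
\]
Altogether, this step costs $O((1+W_j(a))\,m^{-1/10}\ln m)$ per anchor in expectation.

The new parts are unions of units and have diameter at most
\[
2^j\big(m^{1/5}\sqrt{24\ln m}+10m^{1/10}\big)=O(2^jm^{1/4}).
\]
We finalize those with at least $\sqrt m$ anchors and recurse on the others. The sizes $m\ge2$ of the refined parts that contain a given anchor at least halve from step to step. Hence the corresponding terms $m^{-1/10}\ln m$ sum to $O(1)$.
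\end{proof}

Each final part becomes a cluster of $\A_{j+1}$, with one of its leaders as anchor.

\subsubsection{Inactive Anchors}

The cluster of an inactive anchor should stay as it is. Steering its instruction to $h=0$ in every round would cost $\Theta(nM)$ in total, so we let it change its name whenever this is harmless. Let $\Vor(a)$ be the open Voronoi region of $a$ with respect to $N_j$, and let $\xi_j(a)$ be the probability that $a+\sigma_jg\notin\Vor(a)$.

\begin{lemma}\label{lem:inactive}
We can ensure that the cluster of each inactive anchor ends the round with a single name, which no other cluster has. The expected payment is $O(\lambda^2W_j(a)+\xi_j(a))$ per inactive anchor $a$, plus $O(1)$ per active anchor.
\end{lemma}
\begin{proof}
If $\Vor(a)$ contains the location of a target, we steer the instruction of $A_a$ to $h=0$. This happens at most once per active anchor.

Otherwise we draw the instruction of $A_a$ together with all entries of provisional names of this round whose first codeword is located in $\Vor(a)$. No other step uses these entries. We condition on the following event: either all points of $A_a$ keep their name, or they all select one codeword located in $\Vor(a)$ and end with the same name. In both cases the name is unique. Given the codebook, the event has some probability $q\ge1/2$, and we pay at most $2(1-q)$. It remains to bound the probability that the event fails when the codebook is random too.

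Let $\gamma=\gamma_{\sigma_j}(A_a,a)\le\lambda^2W_j(a)$ and fix $h\ge1$. If the region $\{u\le e^h\varphi_{\max}(z)\}$ contains no codeword, all points keep their name. Otherwise the codeword of highest priority in this region is uniformly distributed in it. If it satisfies $u\le e^h\varphi_{\min}(z)$, then all points select it. It does so and has $z\in\Vor(a)$ with probability
\[
\int_{\Vor(a)}\varphi_{\min}\Big/\int\varphi_{\max}\ \ge\ 1-2\gamma-\xi_j(a).
\]
The refinement then appends one tag in expectation. Each tag is computed at a resolution of at least $\sigma_j$, so it splits $A_a$ with probability at most $2\gamma$. The failure probability is therefore at most $4\gamma+\xi_j(a)$.
\end{proof}

Inactive anchors remain anchors. Thus $N_{j+1}\subseteq N_j'$. Since $|N'_{M-1}|=1$, the partitions $\A_0,\dots,\A_M$ form a chain.

\subsection{The Total Payment}

\begin{lemma}\label{lem:total}
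The expected payment in all rounds together is $O(\lambda^2n)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:select}--\ref{lem:inactive}, it suffices to show that the numbers of active anchors, the values $W_j(a)$, and the values $\xi_j(a)$ each sum to $O(n)$ in expectation. Recall that $\sum_j\delta_j=n-1$.

\emph{Active anchors.} At most one point of each large class remains an anchor. By Lemma~\ref{lem:dense}, the cells of round $j$ therefore contain at most $4\E\delta_j$ points in expectation. There are at most $2|N_j\setminus N_j'|\le2\delta_j$ other active anchors. In particular, the expected number of dense points over all rounds is at most $4n$.

\emph{Extents.} Suppose that round $j$ merges $m\ge2$ clusters with values $r_i$ and $w_i$. By Lemma~\ref{lem:refine}, their anchors are within $\rho=O(2^j\sqrt m)$ of the new anchor. The largest absolute value of $m$ centered Gaussians of variance at most $\rho^2$ has mean at most $\rho\sqrt m$. So the new cluster satisfies
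\[
r^2\le2\sum_ir_i^2+2\rho^2\qquad\text{and}\qquad w\le\sum_iw_i+\rho\sqrt m .
\]
Its value $W_{j+1}$ is thus at most half the sum of the old values, plus $O(m-1)$. For an unchanged cluster the value at least halves. Hence $\Phi_j=\sum_aW_j(a)$ satisfies $\Phi_0=0$ and $\Phi_{j+1}\le\Phi_j/2+O(\delta_j)$. It follows that $\sum_j\Phi_j=O(n)$.

\emph{Leaving the Voronoi region.} For a nonempty set $N\subseteq P$, let $X_j(N)$ be the sum over $a\in N$ of the probability that $a+\sigma_jg$ leaves the Voronoi region of $a$ with respect to $N$. We have to bound $\sum_jX_j(N_j)$. Since $X_j(N)=|N|-\int\max_{a\in N}\varphi_a$,
\[
X_j(N_j)\le|N_j\setminus N'_{j+6}|+X_j(N'_{j+6}),
\]
where $N_i'=N_M$ for $i\ge M$. The first terms sum to at most $7n$. In the second term, each dense point of round $i=j+6$ contributes at most $1$, which gives at most $4n$ in expectation.

Now let $a\in N_i'$ not be dense, and let $t\ge2$ be an integer. Fewer than $\exp(32\lambda^2t^2)\le\exp(128\lambda^2(t-1)^2)$ points $b\in N_i'$ satisfy $(t-1)2^i<\|a-b\|\le t2^i$. Each of them is at least as close to $a+\sigma_jg$ as $a$ is with probability at most
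\[
\exp\big(-\|a-b\|^2/(8\sigma_j^2)\big)\le\exp\big(-512\lambda^2(t-1)^2\big).
\]
Together they contribute at most $e^{-(t-1)^2}$, and they contribute nothing unless $a$ has a neighbor in $N_i'$ within $t2^i$. By Lemma~\ref{lem:neighbor}, the total over all $i$, $a$ and $t$ is at most $\sum_{t\ge2}e^{-(t-1)^2}O(n\log(2t))=O(n)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We complete $F$ by the rule of Lemma~\ref{lem:inter}. One entry guesses $(\delta_0,\dots,\delta_{M-1})$ uniformly among the at most $2^{n+M}$ possibilities. Steering it to the true values costs $O(n+M)$. For every $j$ and every name, a further entry is $\infty$ with probability $1/2$ and uniform in $\{1,\dots,\delta_j\}$ otherwise. If $\delta_j=0$, it is always $\infty$. At most $2\delta_j$ clusters of $\A_j$ are merged in round $j$. Their ranks are therefore valid with probability at least $4^{-\delta_j}\delta_j!/\delta_j^{\delta_j}\ge(4e)^{-\delta_j}$, and steering all ranks costs $O(n)$.

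Let $\beta=1+4\sqrt D/\lambda$. The parents of the anchors in a part have the same target. So round $j$ moves the anchor of any point by at most $2^j+4\sigma_j\sqrt D=\beta2^j$, and the clusters of $\A_{j+1}$ have diameter at most $\beta2^{j+2}$. If $n_{j+1}\le k<n_j$, then $N_j$ has more than $k$ points, at pairwise distances above $2^{j-1}$, so $\opt_k\ge2^{j-1}$. Including the distortion of the initial map, the ratio is at most $8.4\beta$.

We choose $\lambda=\max\{1,504\sqrt D/\alpha\}$. Then $8.4\beta\le8.4+\alpha/15\le\alpha$. By Lemmas~\ref{lem:steer} and~\ref{lem:total}, there are oracles of size
\[
O\big(\lambda^2n+\log(d\Delta)\big)=O\big(n+n\min\{d,\log n\}/\alpha^2\big).\qedhere
\]
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The two terms of Theorem~\ref{thm:main} have different causes. The first uses no geometry, only that the number of clusters is exactly $k$ for every $k$.

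\begin{lemma}\label{lem:linear}
If $\Delta\ge2n$, then oracles have size $\Omega(n)$ for every $\alpha$.
\end{lemma}
\begin{proof}
Fix a set $V$ of $2n$ grid points and a string $s$. We bound the number of sets $P\subseteq V$ for which $s$ works. For $1\le k\le n$, let $\Pi_k$ be the common refinement of the partitions of $V$ by $\Dec(s,\cdot,1),\dots,\Dec(s,\cdot,k)$. Let $\Pi_0=\{V\}$, and let $\Pi_{n+1}$ consist of singletons. Carry out the passage from $\Pi_{k-1}$ to $\Pi_k$ by binary splits, and give these splits the \emph{time} $k$. This defines a binary tree with $2n-1$ splits. If $s$ works for $P$, then $\Pi_k$ induces $\mathcal C_k$ on $P$. So for each $k\in\{2,\dots,n\}$, some split of time $k$ has points of $P$ on both sides.

Call a split \emph{light} if its smaller side has at most $16$ points. At most $n/8$ splits are not light, because they are the branching nodes of a tree whose leaves are disjoint sets of more than $16$ points. At most $2n/5$ times have more than four splits. Hence at least $n/3$ times $k\in\{2,\dots,n\}$ have at most four splits, all of them light. For each such $k$, the set $P$ must meet the union $L_k$ of their smaller sides, and $|L_k|\le64$.

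The smaller sides that contain a given point at least double in size along its path to the root. So a point lies in at most five sets $L_k$, and we can greedily pick $n/960$ disjoint ones. At most $4^n(1-2^{-64})^{n/960}$ subsets of $V$ meet all of them. Since each of the $\binom{2n}n\ge4^n/(2n+1)$ sets $P$ needs a string, there are $2^{\Omega(n)}$ strings.
\end{proof}

For the second term we use small-set expansion in the hypercube~\cite[Section~9.5]{OD14}. Let $x$ be uniform in $\{0,1\}^D$, and let $y$ arise by flipping each bit of $x$ independently with probability $\eta\le1/2$. If $A$ contains a fraction $\mu$ of the cube, then
\begin{equation}\label{eq:sse}
\Pr[x\in A\text{ and }y\in A]\le\mu^{1/(1-\eta)}\le\mu^{1+\eta}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $D=\min\{d,\lfloor\log n\rfloor\}$ and $\eta=1/(100\alpha^2)$. By Lemma~\ref{lem:linear} we may assume that $\eta D$ exceeds a large constant.

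Let $m=\lfloor n/2\rfloor$ and $b=\lceil2^{D/8}\rceil$. Divide $\{1,\dots,m\}$ into blocks with between $b$ and $2b$ elements. Give each block its own copy of the $D$-dimensional cube, placing the copies at offsets of $D+2$ along the first axis. If $n$ is odd, put one fixed point in a further copy. All copies fit into the grid because $\Delta\ge2n$. For each $i$, independently draw a pair $(x_i,y_i)$ as in~\eqref{eq:sse} from the cube of its block.

Call the outcome \emph{good} if each pair has Hamming distance between $1$ and $3\eta D$, and the $x_i$ of each block have pairwise Hamming distance at least $D/4$. Given the earlier pairs, pair $i$ violates this with probability at most $e^{-\eta D}+1/3+2be^{-D/8}\le1/2$, by the inequalities of Markov and Hoeffding. So the outcome is good with probability at least $2^{-m}$.

A good outcome consists of $n$ distinct points, and for $k=\lceil n/2\rceil$ it satisfies
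\[
(\alpha\cdot\opt_k)^2\le3\alpha^2\eta D=0.03D.
\]
Two points that do not form a pair have squared distance at least $D/4-6\eta D\ge0.19D$. In an $\alpha$-approximate $k$-clustering, every pair is therefore a cluster.

Fix a string $s$. The function $\Dec(s,\cdot,k)$ divides each cube into classes. Call a class \emph{small} if it contains at most a fraction $2/b$ of its cube. Each cube has at most $b/2$ other classes. If $s$ works for a good outcome, then every pair lies inside a class of its own, so at least $m/2$ pairs lie inside small classes. Summing~\eqref{eq:sse} over the small classes shows that a given pair does so with probability at most $(2/b)^\eta\le2^{1-\eta D/8}$. A union bound over the $2^S$ strings and over the sets of pairs gives
\[
2^{-m}\le2^S\cdot2^m\cdot2^{(1-\eta D/8)m/2}.
\]
Hence $S\ge m(\eta D/16-5/2)=\Omega(nD/\alpha^2)$.
\end{proof}

\begin{thebibliography}{GHLSS21}

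\bibitem[AFK23]{AFK23}
S.~Assadi, M.~Farach-Colton, and W.~Kuszmaul, \emph{Tight bounds for monotone minimal perfect hashing}, SODA, 2023.

\bibitem[AI06]{AI06}
A.~Andoni and P.~Indyk, \emph{Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions}, FOCS, 2006.

\bibitem[AR25]{AR25}
A.~Arutyunova and H.~R\"oglin, \emph{The price of hierarchical clustering}, Algorithmica \textbf{87} (2025), 1420--1452.

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration inequalities}, Oxford University Press, 2013.

\bibitem[BM11]{BM11}
A.~Bogdanov and E.~Mossel, \emph{On extracting common random bits from correlated sources}, IEEE Transactions on Information Theory \textbf{57} (2011).

\bibitem[CCFM04]{CCFM04}
M.~Charikar, C.~Chekuri, T.~Feder, and R.~Motwani, \emph{Incremental clustering and dynamic information retrieval}, SIAM Journal on Computing \textbf{33} (2004), 1417--1440.

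\bibitem[CKRT04]{CKRT04}
B.~Chazelle, J.~Kilian, R.~Rubinfeld, and A.~Tal, \emph{The Bloomier filter: an efficient data structure for static support lookup tables}, SODA, 2004.

\bibitem[DL05]{DL05}
S.~Dasgupta and P.~M.~Long, \emph{Performance guarantees for hierarchical clustering}, Journal of Computer and System Sciences \textbf{70} (2005), 555--569.

\bibitem[GHLSS21]{GHLSS21}
G.~Goranci, M.~Henzinger, D.~Leniowski, C.~Schulz, and A.~Svozil, \emph{Fully dynamic $k$-center clustering in low dimensional metrics}, ALENEX, 2021; arXiv:1908.03948.

\bibitem[HT01]{HT01}
T.~Hagerup and T.~Tholey, \emph{Efficient minimal perfect hashing in nearly minimal space}, STACS, 2001.

\bibitem[IW18]{IW18}
P.~Indyk and T.~Wagner, \emph{Approximate nearest neighbors in limited space}, COLT, 2018; arXiv:1807.00112.

\bibitem[JL84]{JL84}
W.~B.~Johnson and J.~Lindenstrauss, \emph{Extensions of Lipschitz mappings into a Hilbert space}, Contemporary Mathematics \textbf{26} (1984).

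\bibitem[LE18]{LE18}
C.~T.~Li and A.~El~Gamal, \emph{Strong functional representation lemma and applications to coding theorems}, IEEE Transactions on Information Theory \textbf{64} (2018).

\bibitem[MNP07]{MNP07}
R.~Motwani, A.~Naor, and R.~Panigrahy, \emph{Lower bounds on locality sensitive hashing}, SIAM Journal on Discrete Mathematics \textbf{21} (2007).

\bibitem[New91]{N91}
I.~Newman, \emph{Private vs.\ common random bits in communication complexity}, Information Processing Letters \textbf{39} (1991).

\bibitem[O'D14]{OD14}
R.~O'Donnell, \emph{Analysis of Boolean functions}, Cambridge University Press, 2014.

\bibitem[SS19]{SS19}
M.~Schmidt and C.~Sohler, \emph{Fully dynamic hierarchical diameter $k$-clustering and $k$-center}, arXiv:1908.02645, 2019.

\bibitem[SW73]{SW73}
D.~Slepian and J.~K.~Wolf, \emph{Noiseless coding of correlated information sources}, IEEE Transactions on Information Theory \textbf{19} (1973).

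\bibitem[ZTHH24]{ZTHH24}
X.~Zhu, Y.~Tian, L.~Huang, and Z.~Huang, \emph{Space complexity of Euclidean clustering}, arXiv:2403.02971, 2024.

\end{thebibliography}
\end{document}
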